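# Why Do Heterogeneous Teams Help? Short Proofs for LLM Team Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng et al. (2026) support heterogeneity-aware selection of language models with two guarantees. The first expresses collective error through shared mistakes and Jensen–Shannon divergence, and gives a condition for beating the team of individually best models. The second bounds the advantage of regularized stacking over a classifier that sees only the mean prediction. We give simpler, self-contained proofs of both, with the original hypotheses and constants. A monotonicity comparison replaces the derivative analysis behind the key inequality $\theta<1$. One inclusion of events replaces an enumeration of seven error patterns. The stacking bounds follow from one exact expansion and one estimate of its remainder.

## 1. Introduction

A small team of large language models (LLMs) can outperform its members when they make different mistakes. Teng et al. (2026) select such teams by combining individual accuracy with two pairwise signals: dependence between errors, and the Jensen–Shannon divergence (JSD) between predictions.

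Their main theoretical result consists of Propositions 3.1 and 3.2 of that paper. It describes when a three-member team fails, and shows how fewer shared errors and greater divergence can make up for lower individual accuracy. Shared errors enter with a coefficient $1-\theta$, where $\theta$ is a ratio of divergences, and the hardest step is to show that this coefficient is positive. Their Appendix C.8 contains a separate result on regularized stacking, the only statement in the paper labeled a theorem.

We reprove all three statements in full. Our contributions are as follows:

❶ **Positive Coefficients:** We show that $\theta\le\frac23(1+r_1r_2)$ for two explicit numbers $r_1\in(0,\frac12)$ and $r_2\in(0,1)$. This gives $\theta<1$ at once.

❷ **Accuracy Gains:** We obtain the baseline correction from the fact that any two pairs in a triple share a member.

❸ **Stacking:** We prove the stacking theorem in the original coordinates, with a single analytic lemma serving all three inequalities.

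## 2. Related Work

### 2.1. Ensemble Diversity and Team Selection

Double-fault probability and disagreement are classical diversity measures (Kuncheva and Whitaker, 2003). For LLMs, recent work studies information-theoretic selection (Turkmen et al., 2026), the limits of pairwise statistics in predicting joint failure (Chen, 2026), and algebraic dependence among diversity measures (Kim, 2026). The results proved here are due to Teng et al. (2026), whose proofs are the only earlier ones we know. Section 4 identifies the steps we keep from them.

### 2.2. Divergence and Probability Inequalities

The positive power series for JSD appears in Topsøe (2000) and in Raj and Wiggins (2008), and Nishiyama (2022) uses a related monotonicity property. Our event inclusion gives a small case of the Bonferroni-type bounds studied by Boros and Prékopa (1989). Lemma A.2 is a Euclidean form of the lemma of Hoeffding (1963), followed by the standard variational route to Pinsker's inequality (Boucheron et al., 2013, Theorem 4.19). The corresponding softmax curvature bound appears in Böhning (1992). Bounding an optimality gap by a squared gradient is also standard (Boyd and Vandenberghe, 2004, §9.1.2). We claim no novelty for these tools, and we derive each in the form needed.

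## 3. Methodology

### 3.1. Preliminaries

Expectations refer to one fixed distribution of labeled examples $(X,Y)$, which may be empirical. Member $i$ outputs a probability vector $p_i=p_i(X)$. Relative entropy $\mathrm{KL}$ uses natural logarithms, while JSD is in bits:

$$
\mathrm{JSD}(p,q)=\frac{\mathrm{KL}(p\|m)+\mathrm{KL}(q\|m)}{2\ln2},\qquad m=\frac{p+q}2 .
$$

For a team $S$, let $J_S$ be the average of $\mathbb E\,\mathrm{JSD}(p_i,p_j)$ over its unordered pairs. The aggregators Choice-Soft and PoE (product of experts) select the answer whose member probabilities have the largest arithmetic mean and the largest geometric mean, respectively. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

### 3.2. Theoretical Insights

**The four-choice model.** Teams have three members and questions have four answers. Fix constants satisfying

$$
0<c<a<b,\qquad a+b+2c=1,\qquad u=\frac{b+2c}3,\qquad a>\frac{2b+u}3. \tag{1}
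$$

In particular, $c<u<a<b$. Every member gives the true answer probability $a$. A correct member gives each wrong answer probability $u$, and we call this vector $p^{\rm c}$. An incorrect member gives probability $b$ to one wrong answer $w$ and $c$ to the other two, and we call this vector $p^w$. No independence between members is assumed. Put

$$
d=\mathrm{JSD}(p^w,p^{w'})\quad(w\ne w'),\qquad h=\mathrm{JSD}(p^{\rm c},p^w),\qquad \theta=\frac{2h}d .
$$

Let $B_i$ be the event that member $i$ is incorrect. Let $A_{ij}\subseteq B_i\cap B_j$ be the event that $i$ and $j$ prefer the same wrong answer. Define

$$
e_S=1-\bar q_S=\frac13\sum_{i\in S}\mathbb P(B_i),\qquad
D_S=\frac13\sum_{\{i,j\}\subset S}\mathbb P(B_i\cap B_j),\qquad
K_S=\frac13\sum_{\{i,j\}\subset S}\mathbb P(A_{ij}).
$$

**Proposition 3.1** (Collective failure; Teng et al., 2026). *Assume (1). Then $0<\theta<1$ and*

$$
K_S=\theta e_S+(1-\theta)D_S-\frac{J_S}{d}. \tag{2}
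$$

*Each of Choice-Soft and PoE errs if and only if the members unanimously prefer one wrong answer. This event has probability at most $K_S$.*

**Comparison with a baseline.** For a team $T$, set $\varepsilon_T=\min\{K_T,\ e_T-(D_T+K_T)/2\}$.

**Proposition 3.2** (Accuracy gain; Teng et al., 2026). *Assume (1). For any three-member teams $S$ and $T$, both using Choice-Soft or both using PoE, we have $\varepsilon_T\ge0$ and*

$$
\operatorname{Acc}(S)-\operatorname{Acc}(T)\ge(1-\theta)(D_T-D_S)+\frac{J_S-J_T}{d}-\theta(\bar q_T-\bar q_S)-\varepsilon_T. \tag{3}
$$

*In particular, $S$ is strictly more accurate whenever the right side is positive.*

*Remark 1 (The selected teams).* The original statement is the case where $S$ is the output of greedy selection and $T$ is the Quality-Only team. Neither the original proof nor ours depends on how the teams are chosen.

**Regularized stacking.** Now drop model (1). Let $S$ have $k\ge2$ members with arbitrary predictions on $n\ge2$ classes, and write

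$$
\bar p=\frac1k\sum_ip_i,\qquad \phi=[p_1;\dots;p_k],\qquad \delta\phi=[p_1-\bar p;\dots;p_k-\bar p].
$$

Let $\ell(z,y)=\ln\sum_j e^{z_j}-z_y$ and fix $\beta>0$. For weights $W\in\mathbb R^{kn\times n}$ and a bias $t\in\mathbb R^n$, the stacking objective is

$$
\mathcal L(W,t)=\mathbb E\,\ell(W^\top\phi+t,Y)+\frac\beta2\|W\|^2 .
$$

Restricting all $k$ square blocks of $W$ to a common value $M/k$ gives the problem

$$
G=\min_{M,t}\Big\{\mathbb E\,\ell(M^\top\bar p+t,Y)+\frac\beta{2k}\|M\|^2\Big\}.
$$

As in the original theorem, assume that this minimum is attained, say at $(M_0,t_0)$. With $\mathbf e_Y$ the one-hot label, define

$$
\pi_0=\operatorname{softmax}(M_0^\top\bar p+t_0),\qquad \xi=\mathbf e_Y-\pi_0,\qquad \Gamma=\mathbb E[\delta\phi\,\xi^\top],
$$

$$
L_\delta=\beta+\tfrac12\lambda_{\max}\big(\mathbb E[\delta\phi\,\delta\phi^\top]\big),\qquad \Delta_S=G-\inf_{W,t}\mathcal L(W,t).
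$$

**Theorem 3.3** (Gain from stacking; Teng et al., 2026). *In this setting,*

$$
\frac{\|\Gamma\|^2}{2L_\delta}\le\Delta_S\le\frac{\|\Gamma\|^2}{2\beta}\le\frac{2\ln2\,(k-1)}{\beta}\,J_S. \tag{4}
$$

*Hence $\Delta_S>0$ exactly when $\Gamma\ne0$.*

*Remark 2 (A smaller constant).* Our proof also allows the leading factor $2$ in the last term to be replaced by $\min\{2,\ln n\}$. This improves the bound when there are at most seven classes.

Appendix A contains complete proofs of all these statements.

## 4. Comparison with the Original Proofs

| Step | Teng et al. (2026) | This paper |
|---|---|---|
| $\theta<1$ | Differentiate a four-term entropy expression twice, locate a sign change at $(7+\sqrt{153})/4$, compute a limit at infinity, and use $32>27$ | Cancel an increasing factor to get $\theta\le\frac23(1+r_1r_2)$ |
| Baseline correction | Tabulate seven error patterns and combine their moment equations | Use one inclusion of events |
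| Stacking gap | Pass to constrained mean and deviation variables, then treat convexity and matrix curvature separately | Read both bounds from one identity |
| Stacking and JSD | Cite Pinsker's inequality and convert from $\ell_1$ to $\ell_2$ | Reuse the remainder estimate |

**Steps retained.** Several short steps come from the original proofs. In Proposition 3.1, these are the pair count behind (2) and the comparison of arithmetic and geometric means. In Proposition 3.2, we keep the final subtraction of error bounds. In Theorem 3.3, we keep completing the square, the test direction $\Gamma/L_\delta$, and the Cauchy–Schwarz reduction to pairwise distances.

## 5. Conclusion

The accuracy guarantee for heterogeneous teams rests on a monotonicity property of JSD and the overlap of pairs in a triple. The stacking guarantee rests on one variance bound. Organizing the proofs around these facts removes the derivative analysis, the pattern enumeration and the constrained change of variables, without weakening the conclusions.

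## References

- D. Böhning. Multinomial logistic regression algorithm. *Annals of the Institute of Statistical Mathematics*, 44:197–200, 1992.
- E. Boros and A. Prékopa. Closed form two-sided bounds for probabilities that at least $r$ and exactly $r$ out of $n$ events occur. *Mathematics of Operations Research*, 14(2):317–342, 1989.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- J. Chen. When does combining language models help? A co-failure ceiling on routing, voting, and mixture-of-agents across 67 frontier models. arXiv:2606.27288, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- D. Kim. Are diversity metrics measuring diversity? A capability-controlled audit of majority-vote gain in LLM ensembles. arXiv:2607.20768, 2026.
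- L. I. Kuncheva and C. J. Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. *Machine Learning*, 51:181–207, 2003.
- T. Nishiyama. On relations between tight bounds for symmetric $f$-divergences and binary divergences. arXiv:2210.09571, 2022.
- A. Raj and C. H. Wiggins. A non-negative expansion for small Jensen–Shannon divergences. arXiv:0810.5117, 2008.
- L. Teng, H. Liu, J. Guo, J. Zhang, Y. Liu, J. Liu, and L. Song. Which models work well together? Measuring heterogeneity for LLM team selection. arXiv:2609.38274, 2026.
- F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4):1602–1609, 2000.
- Y. Turkmen, B. Buyukates, and M. Bastopcu. Don't always pick the highest-performing model: An information theoretic view of LLM ensemble selection. arXiv:2602.08003, 2026.

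## A. Theoretical Analysis and Proofs

### A.1. Collective Failure

**Lemma A.1** (The coefficient $\theta$). *Under (1), $0<\theta<1$.*

*Proof.* Consider a coordinate where two distributions have masses $x>z>0$. Call $r=(x-z)/(x+z)$ its *contrast*. The contrast lies in $(0,1)$ and increases with $x/z$. The coordinate's contribution to JSD is

$$
\frac{x+z}{4\ln2}\big[(1+r)\ln(1+r)+(1-r)\ln(1-r)\big]=(x-z)\,r\,\rho(r),
$$

where the series for $\ln(1\pm r)$ gives

$$
\rho(r)=\frac1{4\ln2}\sum_{j\ge1}\frac{r^{2j-2}}{j(2j-1)}.
$$

We use only that $\rho$ is positive and increasing.

Let $r_1,r_2,r$ be the contrasts of $(b,u)$, $(u,c)$ and $(b,c)$, respectively. Then $r_1,r_2<r$, and $r_1<\frac12$ because $b<3u$. Also,

$$
r_1+r_2=\frac{2u(b-c)}{(b+u)(u+c)}=r\,(1+r_1r_2).
$$

Put $s=u-c$, so that $b-u=2s$ and $b-c=3s$. The divergence $d$ comes from two coordinates of type $(b,c)$. The divergence $h$ comes from one coordinate of type $(b,u)$ and two of type $(u,c)$. Thus $d=6s\,r\rho(r)$ and $h=2s\,[r_1\rho(r_1)+r_2\rho(r_2)]$, and

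$$
0<\theta=\frac23\cdot\frac{r_1\rho(r_1)+r_2\rho(r_2)}{r\rho(r)}\le\frac23\cdot\frac{r_1+r_2}{r}=\frac23(1+r_1r_2)<1. \qquad\blacksquare
$$

*Proof of Proposition 3.1.* Lemma A.1 gives the range of $\theta$. On each example, $\mathrm{JSD}(p_i,p_j)$ equals $h$ if exactly one of $B_i,B_j$ occurs, equals $d$ on $(B_i\cap B_j)\setminus A_{ij}$, and is zero otherwise. Averaging over examples and pairs gives

$$
J_S=2h(e_S-D_S)+d(D_S-K_S),
$$

which rearranges to (2).

The true answer has arithmetic and geometric mean $a$. A wrong answer preferred by all three members has both means equal to $b>a$. Any other wrong answer has arithmetic mean at most $(2b+u)/3<a$, and its geometric mean is no larger. So both aggregators err precisely on the event $F$ that the members unanimously prefer a wrong answer. Since $F\subseteq A_{ij}$ for every pair, $\mathbb P(F)\le K_S$. $\blacksquare$

### A.2. Accuracy Gains over a Baseline

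*Proof of Proposition 3.2.* For the team $T$, let $F$ be the failure event, let $R_T=\mathbb P(F)$, and let $U$ be the union of the three events $A_{ij}$.

Any two pairs in a triple share a member. Hence any two of the events $A_{ij}$ intersect exactly in $F$, so $\mathbb P(U)=3K_T-2R_T$. For the same reason, once two members are incorrect, every pair contains an incorrect member. Thus $U\subseteq B_i\cup B_j$ for every pair, and averaging over pairs gives

$$
3K_T-2R_T=\mathbb P(U)\le 2e_T-D_T .
$$

Equivalently, $K_T-R_T\le e_T-(D_T+K_T)/2$. Together with $0\le R_T\le K_T$, this yields $0\le K_T-R_T\le\varepsilon_T$. The error probability $R_S$ of $S$ is at most $K_S$, so

$$
\operatorname{Acc}(S)-\operatorname{Acc}(T)=R_T-R_S\ge K_T-K_S-\varepsilon_T .
$$

Substituting (2) for $K_T$ and $K_S$ gives (3). $\blacksquare$

### A.3. Regularized Stacking

For a probability vector $\pi$ and $v\in\mathbb R^n$, define

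$$
\Lambda_\pi(v)=\ln\sum_y\pi_ye^{v_y}-\pi^\top v .
$$

**Lemma A.2** (Remainder estimate). *We have $0\le\Lambda_\pi(v)\le\|v\|^2/4$. Consequently, $\mathrm{KL}(p\|\pi)\ge\|p-\pi\|^2$ for every probability vector $p$.*

*Proof.* The function $f(s)=\Lambda_\pi(sv)$ has $f(0)=f'(0)=0$. Its second derivative is the variance of $v_y$ under weights proportional to $\pi_ye^{sv_y}$. This variance is at most the mean squared distance from the midpoint of the range of $v$, so

$$
0\le f''(s)\le\tfrac14\big(\max_y v_y-\min_y v_y\big)^2\le\tfrac12\|v\|^2 .
$$

Integrating twice proves the first claim. For the second, we may assume $\mathrm{KL}(p\|\pi)<\infty$. Concavity of the logarithm gives

$$
p^\top v-\mathrm{KL}(p\|\pi)=\sum_{y:\,p_y>0}p_y\ln\frac{\pi_ye^{v_y}}{p_y}\le\ln\sum_y\pi_ye^{v_y}\le\pi^\top v+\tfrac14\|v\|^2 .
$$

Take $v=2(p-\pi)$. $\blacksquare$

*Proof of Theorem 3.3.*

*Step 1: expand the objective.* Let $W^0$ have every block equal to $M_0/k$, so that $\mathcal L(W^0,t_0)=G$. Adding $v$ to the logits of this classifier changes its loss by exactly $-\xi^\top v+\Lambda_{\pi_0}(v)$. With $Z=\mathbb E[\phi\,\xi^\top]-\beta W^0$, we therefore have, for all $V$ and $\tau$,

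$$
G-\mathcal L(W^0+V,t_0+\tau)=\langle Z,V\rangle+\tau^\top\mathbb E\xi-\frac\beta2\|V\|^2-\mathbb E\,\Lambda_{\pi_0}(V^\top\phi+\tau). \tag{5}
$$

The last two terms are $O(\|V\|^2+\|\tau\|^2)$, by Lemma A.2 and the boundedness of $\phi$. By the definition of $G$, the left side is nonpositive whenever $V$ has equal blocks. The linear part must therefore vanish on that subspace, which means $\mathbb E\xi=0$ and $\sum_iZ_i=0$ for the blocks $Z_i$ of $Z$. It follows that

$$
Z_i=Z_i-\frac1k\sum_jZ_j=\mathbb E[(p_i-\bar p)\xi^\top].
$$

Thus $Z=\Gamma$. Since its blocks sum to zero, we also have $\Gamma^\top\phi=\Gamma^\top\delta\phi$.

*Step 2: bound the gain.* The supremum of (5) is $\Delta_S$. Since $\Lambda_{\pi_0}\ge0$, expression (5) is at most

$$
\langle\Gamma,V\rangle-\frac\beta2\|V\|^2\le\frac{\|\Gamma\|^2}{2\beta}.
$$

At $V=\Gamma/L_\delta$ and $\tau=0$, Lemma A.2 and the definition of $L_\delta$ show that (5) is at least

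$$
\frac{\|\Gamma\|^2}{L_\delta}-\frac{\beta\|\Gamma\|^2+\frac12\mathbb E\|\Gamma^\top\delta\phi\|^2}{2L_\delta^2}\ge\frac{\|\Gamma\|^2}{2L_\delta}.
$$

This proves the first two inequalities in (4) and the criterion for $\Delta_S>0$.

*Step 3: compare with JSD.* Applying Lemma A.2 to both terms in the definition of JSD gives $\|p_i-p_j\|^2\le4\ln2\cdot\mathrm{JSD}(p_i,p_j)$. Hence

$$
\mathbb E\|\delta\phi\|^2=\frac1k\sum_{i<j}\mathbb E\|p_i-p_j\|^2\le2\ln2\,(k-1)J_S .
$$

By Cauchy–Schwarz, $\|\Gamma\|^2\le\mathbb E\|\xi\|^2\;\mathbb E\|\delta\phi\|^2$. The last inequality in (4) follows because $\|\xi\|^2\le2$. $\blacksquare$

*Proof of Remark 2.* Lemma A.2 gives $\|\xi\|^2\le\mathrm{KL}(\mathbf e_Y\|\pi_0)=-\ln\pi_0(Y)$. The expectation of the right side is at most $G$. Taking $M=0$ and $t=0$ shows that $G\le\ln n$. So Step 3 holds with $\mathbb E\|\xi\|^2\le\min\{2,\ln n\}$. $\blacksquare$

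## B. Limitations

We do not revisit the experiments of Teng et al. (2026) or their auxiliary results on attainability, perturbations, pooling and selection scores. None of those is needed for the three statements proved here.

The four-choice hypothesis in Lemma A.1 cannot simply be dropped. For the analogous five-choice model, with $u=(b+3c)/4$, direct substitution gives $\theta\to4-\frac54\log_25$ as $c/b\to0$. This limit exceeds $1$, because $5^5<2^{12}$.
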